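# A Sharp Worst-Case Limit for Singular Value Penalties in Tensor Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of tensor robust principal component analysis (TRPCA) replace the tensor nuclear norm by a weighted or nonconvex function of the singular values. We study how much this can gain in worst-case exact recovery.

Let an $n_1\times n_2\times n_3$ tensor, $n_1\ge n_2$, have $\mu$-incoherent Fourier slices of rank at most $r$. Each entry is corrupted independently with probability $p<1/2$, by a value fixed in advance. Put

$$\beta=\frac{n_2}{n_3\mu^2r^2},\qquad \varphi(p)=\frac{p}{(1-p)(1-2p)^2}.$$

We work asymptotically, with $\beta$ bounded and $n_2/(\mu r)\gg\log^3(n_1n_2n_3)$, and identify the boundary $\varphi(p)=\beta$.

Above the boundary, if $pn_1\to\infty$ and $p/r\to0$, a single instance defeats every singular value penalty combined with the $\ell_1$ loss, even a penalty that knows the true spectrum. Below it, the global minimizer of a two-weight convex–concave model is exact if $\beta\mu/\log(2\mu)\to\infty$, and ordinary convex TRPCA is exact if $n_2/n_1\to0$. At a fixed aspect ratio no convex singular value penalty reaches the boundary, but the nuclear norm comes within a factor of four. When $\beta\to0$, concave losses such as $\ell_0$ do not move the boundary. An inefficient decoder that uses incoherence explicitly tolerates every fixed $p<1/2$, so the limit is not information-theoretic.

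**Keywords** Low-rank tensor recovery · Nonconvex penalty · Convex–concave model · Isospectral tensors · Sharp threshold

## 1 Introduction

Robust principal component analysis separates a low-rank matrix from sparse errors of unknown position and size. Candès et al. (2011) proved that a convex program does this exactly. Lu et al. (2020) extended the result to third-order tensors with the model

$$\min_{\mathcal X}\ \|\mathcal X\|_*+\lambda\|\mathcal Y-\mathcal X\|_1, \tag{1}$$

where $\mathcal Y$ is observed and $\|\cdot\|_*$ is the tensor nuclear norm.

Much subsequent work redesigns the first term. The convex–concave singular value separation (CCSVS) model of Liu et al. (2024) states the ambition most directly. It penalizes small singular values, rewards large ones so as to steer them towards those of the clean tensor, and gives each slice its own weight. Its recovery theorem, however, is local, allows an additive slack, and assumes conditions of the same form as those for (1).

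Three questions therefore remain. Can a redesigned penalty recover from more corruption than (1)? What is the most that such a penalty can achieve, even with full knowledge of the true singular values? Does a convex–concave penalty achieve it?

We answer these questions in the worst case over incoherent tensors. All results concern global minimizers and hold in the asymptotic regime stated in the abstract. The main contributions are as follows.

- We construct a tensor that has exactly the singular values of the truth in every Fourier slice and fits the data strictly better. It exists above the boundary $\varphi(p)=\beta$ when $pn_1\to\infty$ and $p/r\to0$, and it rules out all singular value penalties at once (Theorem 1).
- We show that weight 1 on the first $r$ singular values and weight 5 on the others attains the boundary at every aspect ratio, provided that $\beta\mu/\log(2\mu)\to\infty$. For $\beta$ of constant order, this only asks that $\mu\to\infty$ (Theorem 4).
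- We bound what convexity costs. Model (1) attains the boundary for tall tensors and always comes within a factor of four (Theorem 3). At a fixed aspect ratio, every convex singular value penalty falls strictly short (Theorem 2).
- We prove that the data still determine the tensor beyond the boundary, for every fixed $p<1/2$ (Theorem 5).

Section 2 reviews related works and Sect. 3 gives the preliminaries. Section 4 formulates the models. Section 5 proves the impossibility results and Sect. 6 the recovery guarantees. Section 7 concludes. Two proofs are deferred to the Appendix.

## 2 Related Works

(1) *Convex recovery.* The random-support guarantees of Candès et al. (2011), Chen et al. (2013) and Lu et al. (2020) assume joint incoherence of the left and right singular vectors. If only standard incoherence is known, the condition of Lu et al. requires $\beta\gtrsim\log^2(n_1n_3)$. Our transition occurs at bounded $\beta$, outside that range. McCoy and Tropp (2014) obtained sharp bounds for convex demixing when the sparsity basis is randomly rotated. Vinayak et al. (2014) and Chen and Xu (2016) proved success and failure conditions for particular convex programs on block models similar to our hard instance.

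(2) *Weighted and nonconvex penalties.* Examples include weighted nuclear norms (Gu et al., 2017), partial sums (Zhang & Peng, 2019), weighted Schatten penalties (Gao et al., 2021) and CCSVS (Liu et al., 2024). Theorem 1 covers all of them. Gong et al. (2026) certified local optimality of the truth for a factorized $\ell_1$ model. They also noted that its global optimality can fail for suitably chosen outliers.

(3) *Lower bounds.* Chen (2015) showed, under the planted clique conjecture, that polynomial-time algorithms need joint incoherence, up to a loss in the exponent. That result says nothing about global minimizers of nonconvex models. Our lower bound is unconditional, has the exact constant, and holds however the model is solved.

(4) *Other works.* Our construction starts from the classical fact that a star and a complete bipartite graph with equally many edges have the same nonzero spectrum (see van Dam & Haemers, 2003). The convex hull of an isospectral set, used in Theorem 2, also underlies the relaxation of Candogan and Chandrasekaran (2018). Theorem 4 uses the row reweighting of Cohen et al. (2015). Theorem 5 adapts counting ideas developed for the minrank of random graphs (Golovnev et al., 2018; Alon et al., 2020).

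## 3 Preliminaries

### 3.1 Notations

Tensors are real and, unless stated otherwise, of size $n_1\times n_2\times n_3$ with $n_1\ge n_2$. The Fourier slices of $\mathcal X$ are

$$X_\ell=\sum_{t=1}^{n_3}\mathcal X(:,:,t)\,e^{-2\pi\mathrm i(\ell-1)(t-1)/n_3},\qquad \ell\in[n_3].$$

A family of matrices arises in this way exactly when opposite frequencies carry conjugate matrices. The map $\mathcal X\mapsto X_\ell$ is $\sqrt{n_3}$-Lipschitz in the Frobenius norm.

For matrices, $\langle X,Z\rangle=\operatorname{Re}\operatorname{tr}(X^*Z)$. For tensors,

$$\langle\mathcal X,\mathcal Z\rangle=\frac1{n_3}\sum_\ell\langle X_\ell,Z_\ell\rangle,\qquad \|\mathcal X\|_*=\frac1{n_3}\sum_\ell\|X_\ell\|_*,\qquad \|\mathcal X\|=\max_\ell\|X_\ell\|.$$

The inner product equals the entrywise one, and the two norms are dual. The symbols $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the product $\circ$ are entrywise. The array of all singular values $\sigma_j(X_\ell)$ is denoted by $\sigma(\mathcal X)$.

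### 3.2 Incoherent Tensors and Random Corruption

For $\mu\ge1$, let $\nu_1=\mu r/n_1$ and $\nu_2=\mu r/n_2$.

**Definition 1 (Incoherent Class).** A tensor belongs to $\mathfrak C(\mu,r)$ if every Fourier slice has rank at most $r$, and the orthogonal projectors onto its column and row spaces have diagonal entries at most $\nu_1$ and $\nu_2$, respectively.

We observe

$$\mathcal Y=\mathcal X_0+\mathcal E_0,\qquad \mathcal E_0=\Delta\circ\mathcal A. \tag{2}$$

Here $\mathcal X_0\in\mathfrak C(\mu,r)$ and $\mathcal A$ are deterministic. The entries of $\Delta$ are independent Bernoulli$(p)$ variables, with $0<p<1/2$. The support of $\Delta$ is $\Omega$, and $\mathcal P_{\Omega^c}$ sets the entries in $\Omega$ to zero.

With $\beta$ and $\varphi$ as in the abstract, write

$$N=n_1n_2n_3,\qquad L=\log N,\qquad K=\frac1{\nu_1\nu_2}=\beta n_1n_3,\qquad d=pn_1n_3.$$

All parameters may vary as $N\to\infty$, except for a fixed slack $\varepsilon\in(0,1)$. *With high probability* (w.h.p.) means with probability tending to one. **Throughout the paper we assume**

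$$\frac{n_2}{\mu rL^3}\to\infty,\qquad \beta=O(1). \tag{3}$$

It follows that $n_1\gg L^3$, $K\gg L^6$, $\nu_2L^2\to0$, and $\mu rn_3=n_2/(\mu r\beta)\to\infty$.

### 3.3 Auxiliary Results

**Lemma 1.** *Let $\mathcal G$ have at most $n_1$ rows, at most $n_1$ columns, and tubes of length $n_3$. Suppose its entries are independent, centered, bounded by 2 in absolute value, and of variance at most $\tau^2$. Put*

$$v_1^2=\max_j\sum_{i,t}\mathbb E\,\mathcal G_{ijt}^2,\qquad v_2^2=\max_i\sum_{j,t}\mathbb E\,\mathcal G_{ijt}^2.$$

*If $\tau^2n_1n_3=O(\rho^2)$ and $\rho^2\gg L^4$, then $\|\mathcal G\|\le v_1+v_2+o(\rho)$ with probability at least $1-N^{-2}$.*

*Proof.* Let $X$ be a sum of independent centered Hermitian $h\times h$ matrices of norm at most $R$. Put $\sigma^2=\|\mathbb EX^2\|$ and $v^2=\|\operatorname{Cov}(X)\|$. The sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Sect. 2.3) gives

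$$\|X\|\le\|X_{\rm free}\|+C\big(\sqrt{v\sigma}\,(\log h)^{3/4}+\min(v,\sigma)\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)$$

with probability at least $1-2he^{-t}$, where $X_{\rm free}$ is the associated semicircular model.

Apply this to the Hermitian dilation of each $G_\ell$, with $t=5L$. The inequality of Haagerup and Pisier (1993) gives

$$\|X_{\rm free}\|\le\|\mathbb EG_\ell^*G_\ell\|^{1/2}+\|\mathbb EG_\ell G_\ell^*\|^{1/2}=v_1+v_2.$$

Moreover $R\le2$, $\sigma=O(\rho)$ and $v^2\le2\tau^2n_3=O(\rho^2/n_1)$. Every error term is therefore $o(\rho)$. A union bound over $\ell$ completes the proof. □

**Lemma 2 (Cohen et al., 2015).** *Let $E\subset\mathbb R^n$ be a subspace and let $\alpha>0$. There is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $\dim(E)/\alpha$ of them different from 1, such that the orthogonal projector onto $WE$ has all diagonal entries at most $\alpha$.*

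We also use Talagrand's convex concentration inequality (see Boucheron et al., 2013). A convex $b$-Lipschitz function of independent variables in $[-2,2]$ exceeds its mean by more than $Cb\sqrt t$ with probability at most $e^{-t}$.

## 4 Methodology

### 4.1 Motivation

Three observations guide the analysis.

The first is that singular values cannot distinguish a block from a column. A constant block with $1/\nu_1$ rows and $1/\nu_2$ columns is a legitimate signal with $K$ nonzero entries. One lateral slice of $\mathcal E_0$ also has tubal rank one, and it contains about $d$ outliers. When $d>K$, a model can discard the block, absorb the slice instead, and lower its loss.

The second is that a competitor of low rank can exploit essentially only a few rows and columns of the noise. For small $p$, such a thin part of a random sign pattern has norm about $\sqrt d$. The whole pattern has norm about $2\sqrt d$ when $n_1=n_2$. A heavier penalty on small singular values can make use of this difference.

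The third is that large singular values must still be penalized. Suppose that the first $r\ge1$ of them are free or rewarded, as in CCSVS. By interlacing, moving one outlier into $\mathcal X_0$ increases the penalty by an amount bounded independently of that outlier. The $\ell_1$ loss decreases by its full size. One sufficiently large outlier thus prevents global recovery.

### 4.2 Spectral Models

**Definition 2 (Spectral Model).** A *spectral penalty* is a function $f$ with values in $\mathbb R\cup\{+\infty\}$, not identically $+\infty$, that depends on $\mathcal X$ only through $\sigma(\mathcal X)$. An *admissible loss* is $\|\mathcal E\|_g=\sum_{ijt}g(|\mathcal E_{ijt}|)$, where $g$ is nondecreasing, $g(0)=0<g(1)$, and $g(x)/x$ is nonincreasing. The corresponding model is

$$\min_{\mathcal X}\ f(\mathcal X)+\|\mathcal Y-\mathcal X\|_g. \tag{4}$$

No continuity or separability of $f$ is required. It may involve slice weights, a rank constraint, or the constraint $\sigma(\mathcal X)=\sigma(\mathcal X_0)$. Admissible losses include $\ell_1$, $\ell_0$ and all other nondecreasing concave losses. They are subadditive and satisfy $g(x)\le g(1)\max(1,x)$.

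### 4.3 The Proposed Model

Define

$$\operatorname{tail}(\mathcal X)=\frac1{n_3}\sum_\ell\sum_{j>r}\sigma_j(X_\ell)$$

and consider

$$\min_{\mathcal X}\ \|\mathcal X\|_*+4\operatorname{tail}(\mathcal X)+\lambda\|\mathcal Y-\mathcal X\|_1. \tag{5}$$

The penalty equals five times the nuclear norm minus four times the averaged Ky Fan $r$-norm, so it is convex–concave. It is the separation function of Liu et al. (2024) with $\vartheta_k=1/n_3$, $\omega=5$ and $\omega_j=-1$. Their definition requires $\omega_j\ge0$, and the third observation explains why the sign must change.

In both (1) and (5) we take

$$\lambda=1/w,\qquad w=(1-\varepsilon/4)(1-2p)\sqrt K. \tag{6}$$

## 5 The Limit of Spectral Models

If $\varphi(p)\ge c\beta$ for a constant $c>0$, then $\beta=O(p)$, because $\beta$ is bounded. In this section we therefore have $K=O(d)$ and $d\gg L^6$.

Both proofs use the same kind of instance. Put $k_i=\lceil1/\nu_i\rceil$ and $K'=k_1k_2=(1+o(1))K$. Lemma 1, applied to random signs, shows that there is an $n_1\times1\times n_3$ sign tensor $(a_{it})$ whose Fourier slices satisfy

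$$\|a_\ell\|_2^2\le2n_1n_3\quad\text{for all }\ell.$$

Fix such a tensor. Let $s\le r$ satisfy $sk_i\le n_i$ for $i=1,2$, and let $b_1,\dots,b_s>0$. The *block instance* is defined as follows.

- The first frontal slice of $\mathcal X_0$ has $s$ diagonal blocks of size $k_1\times k_2$, the $j$-th filled with $b_j$. All other entries are zero.
- $\mathcal A=-\mathcal X_0$ on the blocks, and $\mathcal A_{ijt}=a_{it}$ elsewhere.

Then $\mathcal X_0\in\mathfrak C(\mu,r)$, and the nonzero singular values of every Fourier slice are $b_j\sqrt{K'}$.

By Hoeffding's inequality, w.h.p. every block contains $(p+o(1))K'$ points of $\Omega$. On the $j$-th block, $\mathcal Y=b_j(1-\Delta)$ and $\mathcal E_0=-b_j\Delta$. Elsewhere $\mathcal Y=\mathcal E_0$. Hence, simultaneously for all admissible losses,

$$\|\mathcal Y\|_g-\|\mathcal E_0\|_g\le(1-2p+o(1))\,K'\sum_{j=1}^sg(b_j). \tag{7}$$

### 5.1 Arbitrary Penalties

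**Theorem 1 (Isospectral Obstruction).** *Assume (3), $pn_1\to\infty$, $p/r\to0$ and $\varphi(p)\ge(1+\varepsilon)\beta$. There are $\mathcal X_0\in\mathfrak C(\mu,r)$ and $\mathcal A$ for which, w.h.p., some tensor $\mathcal X'$ satisfies*

$$\sigma(\mathcal X')=\sigma(\mathcal X_0),\qquad \|\mathcal Y-\mathcal X'\|_1<\|\mathcal Y-\mathcal X_0\|_1.$$

*On this event $\mathcal X_0$ minimizes no spectral model with $\ell_1$ loss. If also $p/(1-2p)\ge(1+\varepsilon)\beta$, the same holds simultaneously for every admissible loss.*

*Proof.* Take $s=\max\{1,\min(\lfloor r/2\rfloor,\lfloor\sqrt{pn_1}\rfloor)\}$. Then

$$s\le r,\qquad sk_i\le n_i,\qquad p/s\to0,\qquad s=o(pn_1). \tag{8}$$

Set $\eta=\varepsilon/4$ and $\kappa^2=(1+2\eta)(1-p)d$. Define the real $s\times s$ matrix

$$\Sigma=\kappa^2I+\frac{4pd}{\eta}\mathbf 1\mathbf 1^\top.$$

The square roots $\sigma_1,\dots,\sigma_s$ of its eigenvalues satisfy

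$$\sigma_2=\dots=\sigma_s=\kappa,\qquad \sigma_1\le\kappa+\sqrt{4pds/\eta}=\kappa+o(s\sqrt d). \tag{9}$$

Also $\operatorname{tr}\Sigma=O(sd)$. We use the block instance with $b_j=\sigma_j/\sqrt{K'}$.

*Step 1: Matching the singular values.* Define

$$\mathcal Z_{ijt}=\Delta_{ijt}a_{it}\qquad(i\le n_1-s,\ j\le s).$$

Lemma 1 with $\rho=\sqrt d$, together with $s=o(n_1)$, gives w.h.p.

$$\|\mathcal Z-\mathbb E\mathcal Z\|\le(1+o(1))\sqrt{(1-p)d}.$$

For $x\in\mathbb C^s$ we also have $\|(\mathbb EZ_\ell)x\|_2^2\le2pd\,|\mathbf 1^\top x|^2$. The inequality $(y+z)^2\le(1+\eta)y^2+(1+1/\eta)z^2$ now yields $Z_\ell^*Z_\ell\preceq\Sigma$ for every $\ell$.

Let $R_\ell=(\Sigma-Z_\ell^*Z_\ell)^{1/2}$. These matrices are conjugate at opposite frequencies, so they are the slices of a real $s\times s\times n_3$ tensor $\mathcal R$. Put

$$\mathcal X'=\begin{bmatrix}\mathcal Z&0\\ \mathcal R&0\end{bmatrix}.$$

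Then $(X'_\ell)^*X'_\ell=\Sigma\oplus0$ for all $\ell$, and hence $\sigma(\mathcal X')=\sigma(\mathcal X_0)$.

*Step 2: Comparing the losses.* Normalize $g(1)=1$. W.h.p., $\mathcal Z$ has $(1+o(1))sd$ nonzero entries. The expected number of them that lie in a block is at most $psk_1=o(sd)$, because $\mu rn_3\to\infty$.

Subtracting an entry of $\mathcal Z$ that lies in a block increases the loss by at most 1. Subtracting any other nonzero entry cancels an entry $\pm1$ of $\mathcal Y$. Furthermore, by (8),

$$\|\mathcal R\|_g\le s^2n_3+\|\mathcal R\|_1\le s^2n_3+s\sqrt{n_3\operatorname{tr}\Sigma}=o(sd).$$

Combining these facts with (7), we obtain w.h.p.

$$\|\mathcal Y-\mathcal X'\|_g-\|\mathcal E_0\|_g\le(1-2p+o(1))K'\sum_jg(b_j)-(1-o(1))sd. \tag{10}$$

For $g(x)=x$, (9) and $K=O(d)$ give $K'\sum_jb_j\le s\kappa\sqrt K+o(sd)$. Since $K/d=\beta/p$, the right side of (10), divided by $sd$, is at most

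$$\sqrt{(1+2\eta)\beta/\varphi(p)}-1+o(1).$$

This is eventually negative.

For general $g$, use $g(b_j)\le\max(1,b_j)$. The same ratio is then at most

$$\max\left\{\frac{(1-2p)\beta}{p},\ \sqrt{\frac{(1+2\eta)\beta}{\varphi(p)}}\right\}-1+o(1),$$

which is eventually negative under the additional hypothesis. □

**Remark 1.** The event in Theorem 1 does not depend on $f$. The penalty and its slice weights may therefore be chosen after seeing $\mathcal Y$ and $\mathcal X_0$. The proof works for any $s$ satisfying (8). In particular, $\mathcal X_0$ can have tubal rank exactly $r$ when $\mu\ge2$ and $r=o(pn_1)$.

### 5.2 Convex Penalties

For $0<\gamma\le1$, let $q(\gamma)$ be the mean of $\sqrt x$ under the Marchenko–Pastur law with ratio $\gamma$ and mean 1. Jensen's inequality gives $q(\gamma)<1$. The quarter-circle law gives $q(1)=8/(3\pi)$.

**Theorem 2.** *Assume (3), $pn_1\to\infty$, $n_2/n_1\to\gamma>0$ and $\varphi(p)\ge(1+\varepsilon)q(\gamma)^2\beta$. There are $\mathcal X_0\in\mathfrak C(\mu,r)$ and $\mathcal A$ for which, w.h.p., $\mathcal X_0$ minimizes no model with a convex spectral penalty and $\ell_1$ loss.*

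*Proof.* Use the block instance with $s=b_1=1$. The set

$$\mathfrak B=\{\mathcal X:\|X_\ell\|_*\le\sqrt{K'}\text{ for all }\ell\}$$

is a product of real or complex nuclear norm balls, one for each conjugacy class of frequencies. Its extreme points all have the singular values of $\mathcal X_0$. Every convex spectral penalty therefore satisfies $f\le f(\mathcal X_0)$ on $\mathfrak B$.

Let $\mathcal S_{ijt}=\Delta_{ijt}a_{it}$ at all positions, and let $\mathcal G=\mathcal S-\mathbb E\mathcal S$. Each $G_\ell$ has independent centered entries of variance $n_3p(1-p)$. Their normalized fourth moments are at most $3+1/(n_3p(1-p))=o(n_1)$, so the Lindeberg condition holds. The Marchenko–Pastur theorem (Bai & Silverstein, 2010, Theorem 3.10) gives

$$\mathbb E\|G_\ell\|_*=(q(\gamma)+o(1))\,n_2\sqrt{(1-p)d}.$$

Expectations converge because the normalized singular values have mean square one. The estimate is uniform in $\ell$ because it holds along every sequence of indices.

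The function $\mathcal G\mapsto\|G_\ell\|_*$ is convex and $\sqrt{n_2n_3}$-Lipschitz. Its upward deviations are thus $O(\sqrt{n_2n_3L})=o(n_2\sqrt d)$ for all $\ell$, w.h.p. Also $\|\mathbb ES_\ell\|_*=O(\sqrt{n_2d})$. It follows that w.h.p. $c\mathcal S\in\mathfrak B$, where

$$c=\frac{\sqrt{K'}}{(1+\varepsilon/4)\,q(\gamma)\,n_2\sqrt{(1-p)d}}=o(1).$$

The tensor $\mathcal S$ has $(1+o(1))n_2d$ nonzero entries, of which at most $K'=o(n_2d)$ lie in the block. By (7),

$$\|\mathcal Y-c\mathcal S\|_1-\|\mathcal E_0\|_1\le(1-2p+o(1))K'-(1-o(1))cn_2d.$$

The right side, divided by $cn_2d$, equals $(1+\varepsilon/4)q(\gamma)\sqrt{\beta/\varphi(p)}-1+o(1)$. This is eventually negative. □

## 6 Recovery Guarantee

In Sects. 6.1 and 6.2 we have $\varphi(p)\le(1-\varepsilon)\beta$. Thus $1-2p$ is bounded below, $d=O(K)$, and $w\asymp\sqrt K$. Put $u=\sqrt{d/(1-p)}$. Then

$$u=(1-2p)\sqrt{K\varphi(p)/\beta}\le(1-\varepsilon/4)w. \tag{11}$$

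Let $P_\ell,Q_\ell$ be the projectors onto the column and row spaces of the $\ell$-th slice of $\mathcal X_0$. For any $\mathcal H$, let $\mathcal H^\perp$ have slices $(I-P_\ell)H_\ell(I-Q_\ell)$, and put $\mathcal P_T\mathcal H=\mathcal H-\mathcal H^\perp$. The map $\mathcal P_T$ is an orthogonal projection on real tensors.

Every coordinate tensor $e$ satisfies $\|\mathcal P_Te\|_F^2\le\nu_1+\nu_2$. Hence, for any $\mathcal G$ with independent centered entries bounded by 2, Hoeffding's inequality gives

$$\|\mathcal P_T\mathcal G\|_\infty=O(\sqrt{\nu_2L})=o(1), \tag{12}$$

both w.h.p. and in expectation.

**Lemma 3.** *Suppose $d=O(K)$, and let $\Theta\to\infty$ be any deterministic sequence. W.h.p., every $\mathcal H$ satisfies*

$$\|\mathcal H\|_1\le3\|\mathcal P_{\Omega^c}\mathcal H\|_1+\Theta\sqrt K\,\|\mathcal H^\perp\|_*.$$

The proof is deferred to Sect. 8.1.

### 6.1 The Convex Model

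**Theorem 3.** *Assume (3) and*

$$\big(1+\sqrt{n_2/n_1}\big)^2\varphi(p)\le(1-\varepsilon)\beta.$$

*For every $\mathcal X_0\in\mathfrak C(\mu,r)$ and every $\mathcal A$, w.h.p. $\mathcal X_0$ is the unique minimizer of (1) with the parameter (6).*

*Proof.* We use an approximate dual certificate, following the general approach of Candès et al. (2011) and Chen et al. (2013). Steps 1 and 2 need only $\varphi(p)\le(1-\varepsilon)\beta$ and will be used again.

*Step 1: The certificate.* Let $\mathcal D$ have slices $U_\ell V_\ell^*$, taken from compact singular value decompositions of the slices of $\mathcal X_0$. It is real, and $\|\mathcal D\|_\infty\le K^{-1/2}$. Let $\mathcal M=\operatorname{sgn}\mathcal A$, with the convention $\operatorname{sgn}0=1$. Set

$$\mathcal G=\frac{\Delta-p}{1-p}\circ(\mathcal M-w\mathcal D).$$

The tensor $w\mathcal D+\mathcal G$ equals $\mathcal M$ on $\Omega$. Outside $\Omega$ it equals $(w\mathcal D-p\mathcal M)/(1-p)$. By (6), the latter entries have absolute value at most $1-c_0$ for a constant $c_0>0$.

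For $\mathcal X=\mathcal X_0+\mathcal H$, the subgradient inequalities give

$$\|\mathcal X\|_*\ge\|\mathcal X_0\|_*+\langle\mathcal D,\mathcal H\rangle+\|\mathcal H^\perp\|_*,$$

$$\|\mathcal E_0-\mathcal H\|_1\ge\|\mathcal E_0\|_1-\langle w\mathcal D+\mathcal G,\mathcal H\rangle+c_0\|\mathcal P_{\Omega^c}\mathcal H\|_1.$$

Write $F(\mathcal X)=w\|\mathcal X\|_*+\|\mathcal Y-\mathcal X\|_1$. The entries of $\mathcal G$ are independent, centered and bounded by 2. By (12), w.h.p. every $\mathcal X$ satisfies

$$F(\mathcal X)-F(\mathcal X_0)\ge w\|\mathcal H^\perp\|_*+c_0\|\mathcal P_{\Omega^c}\mathcal H\|_1-\langle\mathcal G,\mathcal H^\perp\rangle-o(1)\|\mathcal H\|_1. \tag{13}$$

*Step 2: Its norm.* Parseval's identity gives $\sum_{i,t}\mathcal D_{ijt}^2\le\nu_2$, and $w^2\nu_2\le n_1/(\mu r)=o(n_1n_3)$. In the notation of Lemma 1, it follows that

$$v_1\le\sqrt{\frac p{1-p}}\big(\sqrt{n_1n_3}+w\sqrt{\nu_2}\big)=(1+o(1))u.$$

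In the same way, $v_2\le(1+o(1))u\sqrt{n_2/n_1}$. Lemma 1 with $\rho=\sqrt K$ gives w.h.p.

$$\|\mathcal G\|\le\big(1+\sqrt{n_2/n_1}\big)u+o(w). \tag{14}$$

*Step 3: Uniqueness.* Under the hypothesis of the theorem, (14) and the equality in (11) give

$$\langle\mathcal G,\mathcal H^\perp\rangle\le(1-\varepsilon/4+o(1))\,w\|\mathcal H^\perp\|_*.$$

Write the last term of (13) as $\theta\|\mathcal H\|_1$, with deterministic $\theta\to0$. Apply Lemma 3 with $\Theta=\theta^{-1/2}$. We obtain

$$F(\mathcal X)-F(\mathcal X_0)\ge\frac{\varepsilon w}8\|\mathcal H^\perp\|_*+\frac{c_0}2\|\mathcal P_{\Omega^c}\mathcal H\|_1. \tag{15}$$

By Lemma 3 again, the right side vanishes only when $\mathcal H=0$. □

### 6.2 The Convex–Concave Model

**Theorem 4 (Recovery Theorem).** *Assume (3), $\beta\mu/\log(2\mu)\to\infty$ and $\varphi(p)\le(1-\varepsilon)\beta$. For every $\mathcal X_0\in\mathfrak C(\mu,r)$ and every $\mathcal A$, w.h.p. $\mathcal X_0$ is the unique global minimizer of (5) with the parameter (6).*

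*Proof.* Keep $\mathcal G$ from the previous proof. By (11) and (14), $\|\mathcal G\|\le2w$ w.h.p. We shall show that, w.h.p., every $\mathcal X=\mathcal X_0+\mathcal H$ satisfies

$$\langle\mathcal G,\mathcal H^\perp\rangle\le(u+o(w))\|\mathcal H^\perp\|_*+4w\operatorname{tail}(\mathcal X)+o(1)\|\mathcal H\|_1. \tag{16}$$

This suffices. Insert (16) into (13), and use (11) and Lemma 3 as before. Since $\operatorname{tail}(\mathcal X_0)=0$, we obtain (15) with $F$ replaced by $F+4w\operatorname{tail}$. That function is $w$ times the objective of (5).

Set

$$\eta=\left(\frac{\log(2\mu)}{\beta\mu}\right)^{1/4},\qquad \chi=\frac4{\eta^2\mu}=\frac{4\eta^2\beta}{\log(2\mu)}.$$

Then $\eta\to0$, $\chi\to0$ and $\chi\log(1/\chi)=o(\beta)$. Eventually $\chi n_1\ge\max(r,L)$.

*Step 1: Thin parts of the noise.* We claim that w.h.p. the following bounds hold for all $\ell$, all $S\subset[n_1]$ with $|S|\le\chi n_1$, and all $S'\subset[n_2]$ with $|S'|\le\chi n_2$.

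(a) $\|G_\ell(S,:)\|$ and $\|G_\ell(:,S')\|$ are at most $u+o(w)$.

(b) $|x^*G_\ell y|=o(w)$ for all unit vectors $x\in\operatorname{ran}P_\ell+\mathbb C^S$ and $y\in\operatorname{ran}Q_\ell+\mathbb C^{S'}$.

First fix unit vectors $x,y$. The functions $\|G_\ell y\|_2$ and $\|G_\ell^*x\|_2$ are convex and $\sqrt{n_3}$-Lipschitz in $\mathcal G$. Their means are at most $v_1$ and $v_2$, hence at most $(1+o(1))u$. Convex concentration and Hoeffding's inequality show that, outside an event of probability $O(e^{-t})$,

$$\max\{\|G_\ell y\|_2,\|G_\ell^*x\|_2\}\le(1+o(1))u+C\sqrt{n_3t},\qquad |x^*G_\ell y|\le C\sqrt{n_3t}.$$

All subspaces occurring in (a) and (b) have complex dimension at most $2\chi n_1$. Take $\chi$-nets of their unit spheres. There are $\exp(O(\chi n_1\log(1/\chi)))$ choices of $\ell$, $S$, $S'$ and net points.

Let $t$ be a sufficiently large multiple of $\chi n_1\log(1/\chi)$. Then $n_3t=o(\beta n_1n_3)=o(w^2)$, and a union bound covers all these choices. Passing from the nets to the spheres costs a factor of at most $(1-2\chi)^{-1}$. This proves (a) and (b). The remainder of the proof is deterministic.

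*Step 2: Rows and columns adapted to the competitor.* Fix $\mathcal X$ and a slice, and drop the index $\ell$. Write $X=\widehat X+R$, where $\widehat X$ is a rank-$r$ truncation of the singular value decomposition.

Let $E\subset\mathbb R^{n_1}$ be spanned by the real and imaginary parts of the columns of $P$ and $\widehat X$. Define $E'\subset\mathbb R^{n_2}$ in the same way from $Q$ and $\widehat X^*$. Both spaces have dimension at most $4r$.

Apply Lemma 2 to $E$ with $\alpha=\eta^2\nu_1$, and to $E'$ with $\alpha=\eta^2\nu_2$. We obtain diagonal matrices $W,W'$ that equal 1 outside sets $S,S'$, with $|S|\le\chi n_1$ and $|S'|\le\chi n_2$. The projectors $\Pi,\Pi'$ onto $WE$ and $W'E'$ satisfy

$$\|\Pi e_i\|_2\le\eta\sqrt{\nu_1},\qquad \|\Pi'e_j\|_2\le\eta\sqrt{\nu_2}. \tag{17}$$

Let $G'$ be $G$ with the rows in $S$ and the columns in $S'$ set to zero. Then $WG'W'=G'$.

The matrix $G-G'$ consists of three blocks. The block $S\times S'$ has norm $o(w)$ by (b). The other two occupy disjoint rows and disjoint columns, so the norm of their sum is the larger of their norms. By (a),

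$$\|G-G'\|\le u+o(w). \tag{18}$$

Zeroing the coordinates in $S$ maps $\operatorname{ran}P$ contractively into $\operatorname{ran}P+\mathbb C^S$, and likewise for $Q$ and $S'$. Hence (b) also gives

$$\|PG'Q\|=o(w). \tag{19}$$

*Step 3: Replacing $G'$ by a matrix with small entries.* Define

$$\Gamma=W\Pi G'\Pi'W'.$$

Both $G'$ and $\Gamma$ have norm at most $2w$. If the columns of $Z$ and of $Z^*$ lie in the complex spans of $E$ and $E'$, respectively, then $\Pi WZW'\Pi'=WZW'$. For such $Z$ we have $\langle\Gamma,Z\rangle=\langle G',Z\rangle$.

Now $H^\perp=(I-P)X(I-Q)$, and the matrix $(I-P)\widehat X(I-Q)$ is such a $Z$. Consequently,

$$\langle G'-\Gamma,H^\perp\rangle=\langle G'-\Gamma,(I-P)R(I-Q)\rangle\le4w\|R\|_*. \tag{20}$$

By (17) and incoherence, the entries of $\Gamma$, $P\Gamma$ and $\Gamma Q$ have modulus at most $2w\eta\sqrt{\nu_1\nu_2}\le2\eta$.

Since $\Pi WP=WP$ and $\Pi'W'Q=W'Q$, we have $P\Gamma Q=PG'Q$. By (19), the entries of this matrix are at most $\sqrt{\nu_1\nu_2}\,o(w)=o(1)$. Therefore

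$$\langle\Gamma,H^\perp\rangle=\langle(I-P)\Gamma(I-Q),H\rangle\le o(1)\sum_{i,j}|H_{ij}|\le o(1)\|\mathcal H\|_1. \tag{21}$$

Finally, write $G=(G-G')+(G'-\Gamma)+\Gamma$, apply (18), (20) and (21), and average over $\ell$. All error terms are uniform in $\ell$ and $\mathcal X$. This proves (16). □

### 6.3 The Sharp Boundary

Let $p_c\in(0,1/2)$ be the solution of $\varphi(p_c)=\beta$.

**Corollary 1.** *Assume (3), $p_cn_1\to\infty$ and $p_c/r\to0$.*

1. *At $p=(1+\varepsilon)p_c<1/2$, one instance defeats all spectral models with $\ell_1$ loss, w.h.p. If $\beta\to0$, it defeats all spectral models with any admissible loss, including rank plus $\ell_0$.*
2. *For $p\le(1-\varepsilon)p_c$ and suitable $\lambda$, every instance is recovered w.h.p. by (5) if $\beta\mu/\log(2\mu)\to\infty$, and by (1) if $n_2/n_1\to0$.*
3. *For $p\le(1-\varepsilon)p_c/4$, every instance is recovered w.h.p. by (1), without either condition.*

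*Proof.* The ratio $\varphi(p)/p$ is increasing, and $p_c/\beta\to1$ when $\beta\to0$. Apply Theorems 1, 3 and 4, decreasing $\varepsilon$ where necessary. □

For example, take square color images, with $n_1=n_2=n$, $n_3=3$, $\mu=\log n$ and $r\asymp\sqrt n/\log n$. Then $p_c$ is of constant order. Model (5) attains the boundary $\varphi(p)=\beta$, whereas by Theorem 2 all convex spectral penalties already fail at $\varphi(p)=0.73\beta$.

The boundary is a property of spectral models rather than of the data.

**Theorem 5.** *Assume (3) and $p\le1/2-\varepsilon$, and let $\mathcal X_0\in\mathfrak C(\mu,r)$. W.h.p., simultaneously for all $\mathcal E_0$ supported on $\Omega$, the tensor $\mathcal X_0$ is the unique minimizer of $\|\mathcal Y-\mathcal X\|_0$ over $\mathfrak C(\mu,r)$.*

The proof is deferred to Sect. 8.2.

## 7 Conclusion and Discussion

### 7.1 Conclusion

Under the conditions of Corollary 1, the best worst-case recovery boundary of any singular value penalty with $\ell_1$ loss is

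$$\frac{p}{(1-p)(1-2p)^2}=\frac{n_2}{n_3\mu^2r^2}.$$

When $\beta\mu/\log(2\mu)\to\infty$, separating large from small singular values attains it, provided that the large ones keep a positive cost. At a fixed aspect ratio this is strictly better than every convex choice. For tall tensors the nuclear norm is already optimal. Neither slice weights nor knowledge of the true spectrum can improve the boundary. Passing it requires information that singular values do not carry, such as the incoherence of the candidate.

### 7.2 Discussion

The results are asymptotic and concern worst-case exact recovery under entrywise corruption. They do not exclude better approximation of natural images by nonconvex models. Nor do they exclude an algorithm reaching the truth as a local minimizer beyond the boundary. We give no efficient method for solving (5) globally or for computing the decoder of Theorem 5.

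When $n_1\asymp n_2$ and $\mu$ is bounded, the optimal boundary is determined only within a factor of four. For losses other than $\ell_1$, it is determined exactly only when $\beta\to0$.

## 8 Appendix

### 8.1 The Proof of Lemma 3

Let $\mathfrak K=\{\mathcal H:\|\mathcal H\|_1+\Theta\sqrt K\|\mathcal H^\perp\|_*\le1\}$, and define

$$\xi=\sup_{\mathcal H\in\mathfrak K}\sum_{ijt}(\Delta_{ijt}-p)|\mathcal H_{ijt}|\ge0.$$

Let $\mathcal S$ be $\Delta$ multiplied entrywise by independent random signs. Symmetrization and the contraction principle (see Boucheron et al., 2013, Chap. 11) give

$$\mathbb E\xi\le2\,\mathbb E\sup_{\mathcal H\in\mathfrak K}\langle\mathcal S,\mathcal H\rangle\le2\,\mathbb E\|\mathcal P_T\mathcal S\|_\infty+\frac{2\,\mathbb E\|\mathcal S\|}{\Theta\sqrt K}.$$

The first term tends to zero by (12). Lemma 1 and the deterministic bound $\|\mathcal S\|\le N$ give $\mathbb E\|\mathcal S\|=O(\sqrt K)$, so the second term also tends to zero. Thus $\xi\le1/8$ w.h.p. By homogeneity and $p<1/2$, every $\mathcal H$ then satisfies

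$$\|\mathcal P_{\Omega^c}\mathcal H\|_1\ge\frac38\|\mathcal H\|_1-\frac{\Theta\sqrt K}8\|\mathcal H^\perp\|_*.$$

Rearranging proves the lemma. □

### 8.2 The Proof of Theorem 5

We count the possible supports of $\mathcal X-\mathcal X_0$ for $\mathcal X\in\mathfrak C(\mu,r)$.

*Step 1: A random cross determines the tensor.* Select each row and each column independently with probability $\rho=3\nu_2L$. Call the selected sets $S$ and $S'$. Their *cross* consists of all positions $(i,j,t)$ with $i\in S$ or $j\in S'$.

Fix $\mathcal X\in\mathfrak C(\mu,r)$, and let $U$ be an orthonormal basis of the column space of one slice. The matrix $\sum_{i\in S}U^*e_ie_i^*U$ has mean $\rho I$, and its summands have norm at most $\nu_1$. By the matrix Chernoff bound (Tropp, 2012), it is singular with probability at most $re^{-\rho/\nu_1}\le rN^{-3}$. The same final bound holds for row spaces.

Hence, with probability $1-o(1)$, every $X_\ell(S,S')$ has the same rank as $X_\ell$. In that case

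$$X_\ell=X_\ell(:,S')\,X_\ell(S,S')^\dagger\,X_\ell(S,:)\quad\text{for all }\ell. \tag{22}$$

Let $h=\|\mathcal X-\mathcal X_0\|_0$. By Markov's inequality, with probability at least $3/4$ the cross contains at most $8\rho h$ nonzero entries of $\mathcal X-\mathcal X_0$. Call the cross *good* for $\mathcal X$ if this property and (22) both hold. This happens with probability at least $1/2$.

If $8\rho h<1$, choose a good cross for which (22) also holds for $\mathcal X_0$. The two tensors agree on that cross, so they are equal. Thus $\mathcal X\ne\mathcal X_0$ implies $h\ge1/(8\rho)$.

*Step 2: Counting supports.* We use the theorem of Rónyai et al. (2001). It implies that $M$ polynomials of degree at most $D$ in $m$ variables, over any field, have at most $(MD+1)^m$ zero patterns.

Fix $h\ge1/(8\rho)$ and a cross, and put $m=\lfloor8\rho h\rfloor$. There are at most $(N+1)^m$ ways to choose at most $m$ positions in the cross. Fix such a choice, and perturb $\mathcal X_0$ at these positions by a real vector $z$. Formula (22) then defines a tensor $\mathcal X(z)$.

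The core $B=X_\ell(S,S')$ in that formula is affine in $z$. Write

$$\det(BB^*+xI)=\sum_jc_j(z)x^{|S|-j}.$$

The rank of $B$ is the largest $j$ with $c_j(z)\ne0$. For this $j$,

$$B^\dagger=\lim_{x\downarrow0}B^*(BB^*+xI)^{-1}=C_j(z)/c_j(z),$$

where $C_j$ is the coefficient of $x^{|S|-j}$ in $B^*\operatorname{adj}(BB^*+xI)$. All these polynomials have degree at most $2n_1$.

The ranks of all the cores are therefore determined by the zero pattern of at most $n_1n_3$ polynomials. Once the ranks are fixed, clearing denominators turns the entries of $\mathcal X(z)-\mathcal X_0$ into $N$ polynomials of degree at most $2n_1n_3+2$. Applying the zero-pattern bound twice shows that the tensors for which the fixed cross is good produce at most $N^{Cm}$ supports of size $h$.

Choose one representative tensor for each support of size $h$. A random cross is good for each representative with probability at least $1/2$. Averaging over crosses bounds the total number of these supports by

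$$2N^{8C\rho h}=e^{o(h)},$$

uniformly in $h\ge1/(8\rho)$, because $\rho L=3\nu_2L^2\to0$.

*Step 3: The union bound.* A fixed set of $h$ positions has at least half of its elements in $\Omega$ with probability at most $e^{-2\varepsilon^2h}$. Sum this bound over all the supports above and over $h\ge1/(8\rho)\to\infty$. The sum tends to zero.

Thus, w.h.p., the support $J$ of every nonzero difference $\mathcal X-\mathcal X_0$ satisfies $|J\setminus\Omega|>|J\cap\Omega|$. Consequently,

$$\|\mathcal Y-\mathcal X\|_0-\|\mathcal E_0\|_0\ge|J\setminus\Omega|-|J\cap\Omega|>0.\qquad\square$$
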